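# A Combinatorial Approach to Optimal Recovery of Latent Rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many users are needed for exact recovery in the mixed membership ranking model of Ding, Ishwar and Saligrama. Suppose that $K$ rankings of $Q$ items are separable, that the correlation matrix of the user weights has smallest eigenvalue at least $\lambda$, and that each user compares $N\le\binom Q2$ uniformly random pairs. We give a polynomial-time algorithm that succeeds with probability $1-\delta$ from $O\big(Q^4\log(Q/\delta)/(N\lambda)^2\big)$ users, and a lower bound that matches up to a universal constant. The original guarantee asks for at least order $Q^{14}\log(Q/\delta)/(N\lambda^2)$ users. We then replace full rank and separability by the exact conditions for identifiability. Dropping full rank adds $K$ to the logarithmic factor, and dropping separability as well multiplies $\log(1/\delta)$ by $K^{\Theta(K)}$. Both costs are unavoidable.

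## 1 Introduction

Preference data typically come from many users, each of whom makes a few comparisons and is influenced by several criteria. Ding, Ishwar and Saligrama (2015a), hereafter DIS, model such data by $K$ shared rankings that every user mixes in personal proportions. Their main theorem recovers the rankings from polynomially many users under two hypotheses. The rankings must be *separable*: each orders some pair differently from all the others. The correlation matrix of the mixing weights must have *full rank*. The goal of this paper is to find the true sample complexity of this problem and the extent to which the two hypotheses are needed.

Our approach rests on the fact that a ranking matrix is binary. The probability that a user prefers one item to another is a subset sum of that user's weights. Recovery therefore reduces to deciding which integer relations hold among these sums, and each decision is a test on one second moment.

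Our first contribution is the minimax sample complexity under the hypotheses of DIS, up to a universal constant. It is attained in polynomial time. It involves no solid angles, and it depends on $K$ only through the smallest eigenvalue. For uniformly sampled pairs it improves the bound of DIS by a factor of order at least $NQ^{10}$.

Our second contribution is to remove both hypotheses. For separable rankings it is enough that distinct subsets of the weights have distinct sums as random variables. This can hold even when all users have the same weights. For full-rank priors it is enough that the linear span of the rankings contains no further ranking. Neither condition can be weakened. We give finite-sample guarantees that drop full rank alone and that drop both hypotheses together, with lower bounds for each.

## 2 Related Work

Sharp rates are known for estimating a single ranking (e.g., Chen, Gao and Zhang, 2021). Mixtures in which each user follows one component have been studied by Awasthi et al. (2014), Liu and Moitra (2018), and Mao and Wu (2020). Their guarantees do not cover users who mix rankings according to an unknown prior.

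The closest work is DIS and its extension to Mallows components (Ding et al., 2015b); see Table 1. We also build on Jagabathula and Shah (2009) and Farias, Jagabathula and Shah (2009), hereafter FJS. Their algorithm sorts exact marginals and asks whether each is a subset sum of the weights found so far. We borrow this scan, but test sums of random variables from sparse data.

**Table 1.** Worst-case guarantees for fixed $K$, prior and confidence, with uniform pairs and $N\le\binom Q2$. Logarithms are omitted except in the last row.

| Method | Rankings | Prior | Users | Matching lower bound |
|---|---|---|---|---|
| FJS | Separable | No small integer relation among the means | Exact marginals assumed | No |
| DIS | Separable | Full rank | At least $Q^{14}/N$ | No |
| Ding et al. (2015b) | Approximately separable | Full rank | At least $Q^{12}/N$ | No |
| Ke and Wang (2024), applied to rankings | Separable | Full rank | $Q^6/N$, if $N\ge\log^3M$ | No |
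| This paper | Separable or closed | Positive gap, any rank | $Q^4\log Q/N^2$ | Yes |

**Relation to topic modeling:** DIS reduce their problem to separable topic discovery (Arora et al., 2013). For $M$ short documents, $W$ words and fixed $K$, Ke and Wang (2024) obtain row-wise relative error of order $\sqrt{W\log M/(MN\beta^2)}$, where $\beta$ measures the conditioning of the topics. This is better than our worst-case rate when $\beta$ is of constant order. Separable rankings can have $\beta\asymp1/W$, however, which gives the entry in Table 1. For general separable topics, Ding et al. (2015c) show that an affine independence condition on the prior is necessary. Our results show that rankings do not need it.

**Relation to binary factorization:** Our gap $\gamma_1$ is the square of a population version of the alphabet separation boundary of Behr and Munk (2017). They combine that quantity with separability to analyze a fully observed matrix in Gaussian noise, with a fixed number of sources. Closedness and the last step of Algorithm 3 adapt the uniqueness condition and vertex enumeration of Slawski, Hein and Lutsik (2013). What is new here is the analysis from as few as two comparisons per user, with matching bounds that track $K$.

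Section 3 recalls the model, Section 4 explains the combinatorial structure, and Section 5 gives the algorithms and theorems. All proofs are in the supplementary material.

## 3 The Generative Model

There are $Q$ items and $W=Q(Q-1)$ ordered pairs. We identify a ranking with the vector in $\{0,1\}^W$ whose entry at $(i,j)$ is $1$ when $i$ is placed ahead of $j$. The $K$ latent rankings are the columns of $\sigma\in\{0,1\}^{W\times K}$. Row $w$ is written as a vector $\sigma_w\in\{0,1\}^K$.

The $M$ users are independent, and each is generated as follows.

1. Draw weights $\theta$ from an unknown prior on the probability simplex.
2. Repeat independently $N\ge2$ times: draw an unordered pair $\{i,j\}$ with probability $\mu_{ij}$, draw a ranking from $\theta$, and report the pair in the order given by that ranking.

Thus, given $\theta$ and the unordered pair, outcome $w$ has probability $\phi_w(\theta)=\sigma_w^\top\theta$. The $\mu_{ij}$ are unknown and at least $\mu>0$. The task is to output the set of columns of $\sigma$. Put

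$$a=\mathbb E\theta,\qquad R=\mathbb E\theta\theta^\top,\qquad G=\sigma R\sigma^\top,\qquad h=\min\{1,N\mu\}.$$

Throughout, $c$ and $C$ denote positive universal constants, and $\mathbf e_w,\mathbf e_k$ denote unit vectors.

To estimate $G$, take two disjoint groups of $\lfloor N/2\rfloor$ comparisons from each user $m$. Let $I_{mw}$ indicate that the unordered pair underlying $w$ occurs in the first group. Let $Y_{mw}$ indicate that it occurs there and that its first occurrence has outcome $w$. Define $I'_{mw},Y'_{mw}$ from the second group. Since $\lfloor N/2\rfloor\ge N/3$,

$$\Pr(I_{mw}=1)\ge1-e^{-h/3}\ge h/4.\tag{1}$$

For a batch of users, define, with $0/0=0$,

$$n_{wu}=\sum_mI_{mw}I'_{mu},\qquad \widetilde G_{wu}=\frac1{n_{wu}}\sum_mY_{mw}Y'_{mu},\qquad \widehat G=\frac{\widetilde G+\widetilde G^\top}2.$$

We call the list of sampled unordered pairs the *design*. The next bound does not grow with $|F|$, which is why no factor of $K$ appears in our first rate.

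**Lemma 1.** *Let $F$ be a set of ordered pairs with $\sum_{w\in F}\phi_w(\theta)\le2$ for all $\theta$. Condition on a design with $n_{wu}\ge n>0$ for all $w,u\in F$. Then $E=(\widehat G-G)_{FF}$ satisfies, for each fixed $v\in[-1,1]^F$,*

$$\max\big\{\mathbb E\|E\|_{\mathrm F}^2,\ \mathbb E\|Ev\|_2^2,\ \mathbb E(v^\top Ev)^2\big\}\le36/n.$$

## 4 A Combinatorial Perspective

**Definition 1.** A pair $w$ is *novel* for ranking $k$ if $\sigma_w=\mathbf e_k$. The matrix $\sigma$ is *separable* if every ranking has a novel pair. It is *closed* if its columns are distinct and their linear span contains no other ranking.

If $\sigma x$ is a ranking, adding its entries at $(i,j)$ and $(j,i)$ gives

$$\textstyle\sum_kx_k=1.\tag{2}$$

Novel pairs force $x\in\{0,1\}^K$, so separable matrices are closed. Closedness is much weaker. Independent uniform rankings are separable with probability at most $W2^{-K}$, but are closed with probability tending to one for all $K\le Q/3$ (Appendix A).

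**Definition 2.** The *gap of height* $H\ge1$ of the prior is

$$\gamma_H=\min\{v^\top Rv:\ v\in\mathbb Z^K\setminus\{0\},\ \|v\|_\infty\le H\}.$$

Since $R_{kk}\le a_k$,

$$\lambda_{\min}(R)\le\gamma_H\le\gamma_1\le\min_ka_k\le1/K.\tag{3}$$

A positive gap does not require full rank. Almost every point mass has $\gamma_H>0$, although its gap is exponentially small in $K$. The following lemma shows that the two new conditions cannot be relaxed.

**Lemma 2.** *(a) If a prior has $\gamma_1=0$ and $Q\ge2K+2$, then two separable matrices with different column sets give the same data distribution under that prior.*

*(b) If $\sigma$ has distinct columns and is not closed, then it gives the same data distribution as a different set of $K$ rankings, for suitable full-rank priors.*

*Both statements hold for every $N$.*

Our tests use the identity

$$v^\top Gv=(\sigma^\top v)^\top R(\sigma^\top v).\tag{4}$$

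If $\sigma^\top v$ is an integer vector with entries bounded by $H$, then (4) is zero when $\sigma^\top v=0$ and at least $\gamma_H$ otherwise.

For separable $\sigma$, list the pairs by increasing winning probability $\sigma_w^\top a$. Each row is then either the first novel row of some ranking or a sum of novel rows already seen. One scan of the list therefore recovers $\sigma$. Without separability, we find all linear relations among the rows and then list the rankings that satisfy them.

## 5 Algorithm and Analysis

Fix $\lambda>0$ and put $H=(K+1)K^{K/2}$. We consider three classes of models.

- **Class I:** $\sigma$ is separable and $\lambda_{\min}(R)\ge\lambda$.
- **Class II:** $\sigma$ is separable and $\gamma_1\ge\lambda$.
- **Class III:** $\sigma$ is closed and $\gamma_H\ge\lambda$.

Class I is the setting of DIS and is contained in the other two. The algorithms take $K,\lambda,\delta$ as inputs and stop with failure if the list $A$ below exceeds $K$ elements. Vectors indexed by $A$ are padded with zeros as $A$ grows.

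**Algorithm 1 (Separable recovery).** Let $L$ be the least odd integer above $8\log(2W/\delta)$ for Class I, or above $8\log(2^{K+1}W/\delta)$ for Class II.

1. From the first $\lfloor M/2\rfloor$ users, compute $\widehat p_w=\sum_mY_{mw}/\sum_mI_{mw}$. Sort the ordered pairs by increasing $\widehat p_w$.
2. From the other users, form $L$ disjoint batches of size $\lfloor M/(2L)\rfloor$, with estimates $\widehat G^{(1)},\dots,\widehat G^{(L)}$.
3. Start with $A=\emptyset$ and visit each $w$ in sorted order. For $b\in\{0,1\}^A$ write
$$v(w,b)=\mathbf e_w-\sum_{u\in A}b_u\mathbf e_u,\qquad D(w,b)=\operatorname*{median}_j\ v(w,b)^\top\widehat G^{(j)}v(w,b).$$
Obtain $b$ from Algorithm 2. If $D(w,b)\le\lambda/2$, set $\widehat\sigma_w=b$. Otherwise append $w$ to $A$ and let $\widehat\sigma_w$ be the new unit vector.

**Algorithm 2 (Candidate row).**

- *Class I.* In each batch solve $\widehat G^{(j)}_{AA}x=\widehat G^{(j)}_{Aw}$, taking $x=0$ if the matrix is singular. Set $b_u=1$ exactly when $x_u>1/2$ in a majority of the batches.
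- *Class II.* Return a minimizer of $D(w,b)$ over $\{0,1\}^A$.

**Algorithm 3 (Recovery without separability).** Compute $\widehat G$ from all users, and order the pairs lexicographically.

1. Let $\rho(w)$ be the first $u$ with $\widehat G_{ww}-2\widehat G_{wu}+\widehat G_{uu}\le\lambda/2$.
2. Start with $A=\emptyset$ and visit each $w$ in the image of $\rho$. Search for integers $1\le d\le K^{K/2}$ and $|b_u|\le K^{K/2}$ such that $v=d\mathbf e_w-\sum_{u\in A}b_u\mathbf e_u$ satisfies $v^\top\widehat Gv\le\lambda/2$. If they exist, set $\alpha_w=b/d$. Otherwise append $w$ to $A$ and let $\alpha_w$ be the new unit vector.
3. For each $x\in\{0,1\}^A$, output the vector $(\alpha_{\rho(w)}^\top x)_w$ if it is a ranking.

**Theorem 1.** *Algorithm 1 uses $O(MNK+L(Q^2K^2+K^4))$ arithmetic operations for Class I and $O(MNK+LQ^2K^22^K)$ for Class II. Algorithm 3 uses $O(MN^2+Q^4)+Q^2(2K)^{O(K^2)}$.*

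Our main results are the following upper and lower bounds.

**Theorem 2.** *Let $N\ge2$ and $0<\delta\le1/8$. Algorithm 1 on Classes I and II, and Algorithm 3 on Class III, recover all $K$ rankings exactly with probability at least $1-\delta$ whenever*

$$M\ge\frac{C}{\min\{1,N\mu\}^2\lambda^2}\times\begin{cases}\log(Q/\delta)&\text{in Class I},\\ K+\log(Q/\delta)&\text{in Class II},\\ \log Q+K^{2K+5}\log(1/\delta)&\text{in Class III}.\end{cases}$$

**Theorem 3.** *Let $K\ge3$, $Q\ge4K$, $0<\mu\le1/\binom Q2$, $2\le N\le1/\mu$ and $0<\delta\le1/8$. Any estimator that recovers the rankings with probability at least $1-\delta$ throughout a class needs*

$$M\ge\frac{c}{(N\mu)^2\lambda^2}\times\begin{cases}\log(Q/\delta)&\text{in Class I, if }\lambda\le c/K,\\ K+\log(Q/\delta)&\text{in Class II, if }\lambda\le c/K^5,\\ \log Q+K^{K/3}\log(1/\delta)&\text{in Class III, if }\lambda\le c/K^5\text{ and }Q\ge2K^2.\end{cases}$$

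*The last bound holds even if $\lambda_{\min}(R)\ge\lambda$ is also assumed.*

By (3), the range $\lambda\le c/K$ in Class I is the whole feasible range up to a constant. In the stated ranges, the bounds match up to universal constants in Classes I and II, and up to the constant in the exponent of $K$ in Class III. In particular, without separability no algorithm has sample complexity polynomial in $K$, $Q$ and $1/\lambda$, even on closed matrices with full-rank priors and uniform pairs.

We do not claim optimality for $N>1/\mu$, where each user is expected to compare every pair more than once. Whether Class II admits running time polynomial in $K$ also remains open.

# Supplementary Material

## A On Identifiability

**Realizing prescribed rows.** Any list of at most $Q/2$ vectors in $\{0,1\}^K$ occurs among the rows of a ranking matrix. Divide the items into blocks $\{1,2\},\{3,4\},\dots$, with a final singleton if $Q$ is odd. All rankings order the blocks in the same way. Ranking $k$ puts $2i$ ahead of $2i-1$ exactly when the $i$th listed vector has $k$th entry $1$. Unused blocks keep their natural order. Comparisons outside the listed blocks have outcomes that do not depend on the entries of the list.

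**Proof of Lemma 2.** (a) There are distinct $s,s'\in\{0,1\}^K$ with $s^\top\theta=s'^\top\theta$ almost surely. The lists $(\mathbf e_1,\dots,\mathbf e_K,s)$ and $(\mathbf e_1,\dots,\mathbf e_K,s')$ give the same data distribution. The first $K$ rows label the columns, so the two column sets differ.

(b) Let $\sigma x$ be a ranking that is not a column. By (2), $K\ge2$ and some $x_k>0$. Let $T$ be the identity matrix with column $k$ replaced by $x$. Then $T$ is invertible and preserves coordinate sums, and $\sigma'=\sigma T$ has a different column set.

Take a point with $k$th coordinate $t$ and all others $(1-t)/(K-1)$. For small $t>0$, both this point and its image under $T$ lie in the relative interior of the simplex. Let $\theta'$ be uniform on a small relative neighborhood of the point, and put $\theta=T\theta'$. Both priors have full rank, and $\sigma\theta=\sigma'\theta'$. ∎

**Random rankings.** A given ordered pair is novel for ranking 1 with probability $2^{-K}$, which gives the bound $W2^{-K}$ on the probability of separability.

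On $n=\lfloor Q/2\rfloor$ disjoint pairs, the rankings give independent uniform vectors $y_1,\dots,y_K\in\{\pm1\}^n$. They are linearly independent with probability at least $1-2^{K-n}$, since a $d$-dimensional subspace contains at most $2^d$ sign vectors. Odlyzko (1988) proved that for $K\le n-10n/\log n$, with probability $1-o(1)$ their span contains no sign vectors except $\pm y_k$. On these two events, if $\sigma x$ is a ranking, then (2) shows that $\sum_kx_ky_k$ is a sign vector. Hence $x=\pm\mathbf e_k$ for some $k$, and (2) fixes the sign.

## B Connection to the Bound in DIS

Theorem 2 of DIS requires $M\ge40\log(3W/\delta)/(N\rho^2\eta^4)$. There $\eta$ is the smallest marginal probability of an ordered pair, and $\rho\le\bar\lambda/W^{3/2}$, where $\bar\lambda$ is the smallest eigenvalue of $\operatorname{diag}(a)^{-1}R\operatorname{diag}(a)^{-1}$.

Take uniform pairs, so that $\mu=2/W$, and let $\lambda=\lambda_{\min}(R)$. A novel pair of the least frequent ranking gives $\eta\le2a_{\min}/W$. Also $\bar\lambda a_{\min}^2\le\lambda$. Therefore $\rho^2\eta^4\le16\lambda^2/W^7$, and their requirement is at least

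$$\frac{5W^7\log(3W/\delta)}{2N\lambda^2}.$$

For $N\le W/2$, ours is $CW^2\log(Q/\delta)/(N\lambda)^2$. Ours also remains finite when all rankings agree on some pair, in which case $\eta=0$.

## C Proof of Lemma 1

All expectations are conditional on the design, which is independent of the weights. The two groups of a user are independent given $\theta$. Hence $\mathbb E[Y_{mw}Y'_{mu}]=I_{mw}I'_{mu}G_{wu}$, and $\widetilde G_{FF}$ is unbiased.

Put $S_m=\sum_{w\in F}Y_{mw}$, and define $S'_m$ likewise. Given $\theta$, indicators belonging to different unordered pairs are independent, while the two indicators of one unordered pair have product zero. For $w\in F$ it follows that

$$\mathbb E[Y_{mw}S_m\mid\theta]\le I_{mw}\phi_w(\theta)\Big(1+\sum_{u\in F}\phi_u(\theta)\Big)\le3I_{mw}\phi_w(\theta).$$

The same bound holds for the second group.

For coefficients $|t_{wu}|\le1$ on $F\times F$, let $T_m=\sum_{w,u}t_{wu}Y_{mw}Y'_{mu}/n_{wu}$. Since $|T_m|\le S_mS'_m/n$,

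$$\mathbb ET_m^2\le\frac1n\sum_{w,u}\frac{|t_{wu}|}{n_{wu}}\,\mathbb E[Y_{mw}S_mY'_{mu}S'_m]\le\frac9n\sum_{w,u}|t_{wu}|G_{wu}\frac{I_{mw}I'_{mu}}{n_{wu}}.$$

Summing over the independent users gives

$$\mathbb E\Big(\sum_{w,u}t_{wu}(\widetilde G-G)_{wu}\Big)^2\le\frac9n\sum_{w,u}|t_{wu}|G_{wu}.\tag{5}$$

Moreover, $\sum_{w,u\in F}G_{wu}=\mathbb E(\sum_{w\in F}\phi_w)^2\le4$.

For the Frobenius norm, apply (5) to each entry and sum. For the product with $v$, apply it to each row and sum. For the quadratic form, take $t=vv^\top$. Each result is at most $36/n$. The same bounds hold for the transpose, and so for $\widehat G$ by convexity. ∎

## D Proof of Theorem 2

### D.1 Useful propositions

We first show that the sorted order is suitable, and then that each fixed test is accurate in most batches.

**Proposition 1.** *In Classes I and II, if $M\ge C\log(Q/\delta)/(h\lambda^2)$, the following holds with probability at least $1-\delta/2$. Let $w_k$ be the first novel pair of ranking $k$ in the sorted order, and call $w_1,\dots,w_K$ the pivots. For every other pair $w$ and every $k$ with $\sigma_{wk}=1$, the pivot $w_k$ precedes $w$.*

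*Proof.* Let $M_1=\lfloor M/2\rfloor$. By (1) and Chernoff's bound, all denominators in Step 1 are at least $M_1h/8$, except with probability $We^{-M_1h/32}$. Given such a design, Hoeffding's inequality gives $|\widehat p_w-\sigma_w^\top a|<\lambda/2$ for all $w$, except with probability $2We^{-M_1h\lambda^2/16}$.

If $\sigma_w=\mathbf e_k$, the claim is the definition of $w_k$. If $\sigma_w$ has a further nonzero entry, then $\sigma_w^\top a\ge a_k+\lambda$ by (3), so $\widehat p_w>\widehat p_{w_k}$. ∎

Call a batch *good for $(F,v)$* if $\|E\|_{\mathrm F}$, $\|Ev\|_2$ and $|v^\top Ev|$ are all at most $\lambda/4$, with $E$ as in Lemma 1.

**Proposition 2.** *Fix $F,v$ as in Lemma 1, with $|F|\le K+1$. There is a universal $C_1$ such that, if each batch has at least $C_1/(h\lambda)^2$ users, a majority of the batches are good with probability at least $1-e^{-L/8}$.*

*Proof.* Put $n=C_1/(32\lambda^2)$. By (1), each $n_{wu}$ is binomial with mean at least $2n$. Since $K+1\le2/\lambda$, the probability that one of them on $F\times F$ is below $n$ is at most $4\lambda^{-2}e^{-n/4}\le16/(n\lambda^2)$.

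On the remaining designs, Lemma 1 and Markov's inequality bound the probability of a bad batch by $3\cdot576/(n\lambda^2)$. The total is at most $1/4$ for large $C_1$. Hoeffding's inequality over the independent batches finishes the proof. ∎

For Classes I and II, condition on an order satisfying Proposition 1. The batches are independent of this order. Let $A_w$ be the set of pivots preceding $w$, and let $F_w=\{w_1,\dots,w_K\}\cup\{w\}$. These sets are now fixed. Since $\sum_k\phi_{w_k}=1$, Proposition 2 applies to $F_w$. We show by induction along the scan that $A=A_w$ when $w$ is visited and that the row assigned to $w$ is correct.

### D.2 Class I

For a non-pivot $w$, put $v_w=\mathbf e_w-\sum_k\sigma_{wk}\mathbf e_{w_k}$. For a pivot put $v_w=0$. Except with probability $We^{-L/8}\le\delta/2$, every $w$ has a majority of batches good for $(F_w,v_w)$.

The submatrix of $G$ on the pivots is $R$. In a good batch, the corresponding submatrix of $\widehat G$ therefore has smallest eigenvalue at least $3\lambda/4$.

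Suppose $w$ is a pivot. Whatever $b$ is proposed, $v(w,b)$ is supported on the pivots and has norm at least one. Hence $D(w,b)\ge3\lambda/4$, and $w$ is appended.

Suppose $w$ is not a pivot. By Proposition 1, its row is described by a vector $s\in\{0,1\}^{A}$, and $v_w=v(w,s)$. Since $Gv_w=0$, the solution $x$ in a good batch satisfies

$$\widehat G_{AA}(x-s)=(\widehat Gv_w)_A=(Ev_w)_A,\qquad\text{so}\qquad\|x-s\|_2\le\frac{\lambda/4}{3\lambda/4}=\frac13.$$

The majority vote thus returns $s$. Finally $D(w,s)\le\lambda/4$, so $s$ is accepted.

The number of users required is $O(L/(h\lambda)^2)$ with $L=O(\log(Q/\delta))$. ∎

### D.3 Class II

Apply Proposition 2 to $(F_w,v(w,b))$ for every $w$ and every $b\in\{0,1\}^{A_w}$. The total failure probability is at most $W2^Ke^{-L/8}\le\delta/2$.

Each $\sigma^\top v(w,b)$ lies in $\{-1,0,1\}^K$. By (4), $D(w,b)\le\lambda/4$ if this vector is zero, and $D(w,b)\ge3\lambda/4$ otherwise. For a pivot it is never zero. For a non-pivot it is zero for exactly one $b$, namely the true row. Every decision is therefore correct, and now $L=O(K+\log(Q/\delta))$. ∎

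### D.4 Class III

Let $F$ consist of the lexicographically first pair with each distinct row of $\sigma$. This set is deterministic, and $|F|\le2^K$. Put $n=Mh^2/32$. By (1) and the Chernoff and Hoeffding bounds,

$$\max_{w,u}|\widehat G_{wu}-G_{wu}|\le\frac\lambda{16},\qquad\max_{w,u\in F}|\widehat G_{wu}-G_{wu}|\le\frac\lambda{4H^2},\tag{6}$$

except with probability

$$W^2e^{-n/4}+2W^2e^{-n\lambda^2/128}+2\cdot4^Ke^{-n\lambda^2/(8H^4)}.$$

As $H^4\le16K^{2K+4}$, this is at most $\delta$ under the stated bound on $M$. Assume (6).

Each statistic in Step 1 has error at most $\lambda/4$. By (4), $\rho(w)$ is therefore the member of $F$ with the same row as $w$.

Each vector tested in Step 2 is supported on $F$ and has $\|v\|_1\le H$. Its statistic has error at most $\lambda/4$, and $\sigma^\top v$ is an integer vector with entries bounded by $H$. So the test passes exactly when $\sigma^\top v=0$.

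Inductively, the rows indexed by $A$ are linearly independent. If $\sigma_w$ is outside their span, no test passes. If it is inside, apply Cramer's rule to a nonsingular $|A|\times|A|$ submatrix. This gives a relation $d\sigma_w=\sum_ub_u\sigma_u$ with $d>0$, whose coefficients are, up to sign, determinants of binary matrices of order at most $K$. Hadamard's inequality bounds them by $K^{K/2}$, so some test passes. (For empty $A$, take $d=1$.)

At the end, the rows in $A$ form a basis of the row space, and $\alpha_{\rho(w)}$ gives the exact coordinates of $\sigma_w$ in it. The column span of $\sigma$ is thus $\{(\alpha_{\rho(w)}^\top x)_w:x\in\mathbb R^A\}$, where $x$ is the restriction of the vector to $A$. Step 3 lists all rankings in this span. By closedness they are the columns of $\sigma$. ∎

## E Proof of Theorem 3

### E.1 Useful propositions

We specify models by lists of rows, as in Appendix A. Each listed block is sampled with probability $\mu$. The other pairs share the remaining mass equally, so each has probability at least $\mu$. In every family below, the rows shared by all members already distinguish the $K$ columns. Different members therefore have different column sets.

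The first proposition combines standard testing arguments (see Tsybakov, 2009).

**Proposition 3.** *Let $t\ge2$ and $\chi^2(P_j\|P_0)\le\beta\le1/4$ for $j=1,\dots,t$. Identifying $j$ from $M$ independent samples of $P_j$, with error at most $\delta\le1/8$ for each $j$, requires $M\ge\log(t/\delta)/(26\beta)$.*

*Proof.* Some answer $j$ has probability at most $1/t$ under $P_0^{\otimes M}$. Cauchy–Schwarz gives $(1-\delta)^2\le(1+\beta)^M/t$. Since $(1-\delta)^2t\ge\sqrt t$, we get $\log t\le2M\beta$.

Next, $\int(\sqrt{dP_j}-\sqrt{dP_0})^2\le\beta$. By the triangle inequality, the Hellinger affinity of $P_1$ and $P_2$ is at least $1-2\beta\ge e^{-4\beta}$. Le Cam's inequality gives $2\delta\ge\frac12e^{-8M\beta}$. For $\delta\le1/8$ this implies $\log(1/\delta)\le24M\beta$. Add the two bounds. ∎

The second uses the second-moment method for mixtures (Ingster and Suslina, 2003). Suppose a user draws independent, finitely supported variables $\omega$ and $z$, where $z$ is symmetric and $\Pr(z=0)\ge1/2$. Under $P_1$, listed row $r$ has success probability $f_r(\omega)+g_r(\omega,z)$, with $g_r$ linear in $z$. The law $P_0$ is obtained by setting $g_r=0$ for all $r$ in a set $T$. With $z'$ an independent copy of $z$, put

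$$\xi_r=\frac{g_r(\omega,z)g_r(\omega,z')}{f_r(\omega)(1-f_r(\omega))},\qquad X=\sum_{r\notin T}\xi_r,\qquad Y=\sum_{r\in T}\xi_r.$$

If $f_r\in\{0,1\}$, symmetry forces $g_r=0$, and we set $\xi_r=0$.

**Proposition 4.** *If $N\mu\le1$ and $|X|+|Y|\le b\le1$ always, then the laws of one user's data satisfy*

$$\chi^2(P_1\|P_0)\le(N\mu)^2\big(|\mathbb E(2XY+Y^2)|+b^3\,\mathbb E|Y|\big).$$

*Proof.* Revealing $\omega$ can only increase the divergence. Given $\omega$, let $p_0,p_1$ be the densities relative to the law with $z=0$. Then $p_0\ge1/2$. The conditional divergence is thus at most $2\|p_1-p_0\|^2$, where the norm is that of $L^2$ under this reference law.

Given $z$, one comparison of row $r$ has likelihood ratio $1+g_r/f_r$ on success and $1-g_r/(1-f_r)$ on failure. The one-comparison ratios for $z$ and $z'$ have inner product $1+\mu(X+Y)$ if both come from $P_1$, and $1+\mu X$ if at least one comes from $P_0$. Hence

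$$\chi^2(P_1\|P_0)\le2\,\mathbb E\big[(1+\mu(X+Y))^N-(1+\mu X)^N\big]=2\sum_{i\ge1}\binom Ni\mu^i\,\mathbb E[(X+Y)^i-X^i].$$

Odd terms vanish under $z\mapsto-z$. The term $i=2$ gives the first part of the bound. For even $i\ge4$, use $\binom Ni\mu^i\le(N\mu)^2/i!$ and $|(X+Y)^i-X^i|\le ib^3|Y|$. The resulting coefficients sum to $2(\sinh1-1)<1$. ∎

### E.2 Class I

Let $z$ equal $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$, and put $\varepsilon^2=40\lambda$. With probability $1/2$, let $\theta$ be uniform on $\{\mathbf e_3,\dots,\mathbf e_K\}$. Otherwise let

$$\theta=\big(\tfrac13,\ \tfrac13+\varepsilon z,\ \tfrac13-\varepsilon z,\ 0,\dots,0\big).$$

This is a valid prior for small $c$. The variable $\omega$ records the branch and the vertex. For $v\in\mathbb R^K$,

$$v^\top Rv=\frac{\sum_{k\ge3}v_k^2}{2(K-2)}+\frac{(v_1+v_2+v_3)^2}{18}+\frac{\varepsilon^2(v_2-v_3)^2}4.$$

Writing $v_2=(v_2-v_3)+v_3$ and $v_1=(v_1+v_2+v_3)-(v_2-v_3)-2v_3$ gives

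$$\|v\|_2^2\le(20\varepsilon^{-2}+48K)\,v^\top Rv.$$

Thus $\lambda_{\min}(R)\ge\lambda$ when $\lambda\le1/(96K)$.

List the rows $\mathbf e_2,\dots,\mathbf e_K$, followed by $t=\lfloor Q/2\rfloor-K+1\ge Q/4$ copies of $\mathbf e_1$. In model $j$, replace the $j$th copy by $\mathbf e_2$. All $t$ models are separable.

Apply Proposition 4 with $T$ the replaced row. Since $\theta_1=\theta_2$ when $z=0$, the law $P_0$ does not depend on $j$. Only three rows are perturbed, each with $|\xi_r|\le\frac92\varepsilon^2$. Therefore $\chi^2(P_j\|P_0)\le C(N\mu\lambda)^2$, which is at most $1/4$ for small $c$. Proposition 3 gives the claim. ∎

This bound also applies to Classes II and III, and it proves their claims for bounded $K$. It remains to obtain the terms $K$ and $K^{K/3}\log(1/\delta)$ when $K$ exceeds a universal constant.

### E.3 Class II

We build exponentially many rows whose subset sums differ only through a small perturbation.

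**The rows.** Put $J=K-1$ and $\ell=\lceil J/(10\log_2J)\rceil$. Draw an $\ell\times J$ matrix $Z$ with independent entries uniform on $\{J+1,\dots,2J\}$. At most $(200e)^{J/100}<2^{J/10}$ nonzero vectors in $\{-1,0,1\}^J$ have support size at most $J/100$. Each lies in the kernel of $Z$ with probability at most $J^{-\ell}\le2^{-J/10}$. Fix a $Z$ whose kernel contains none of them.

As $s$ ranges over binary vectors of weight $\lfloor J/2\rfloor$, the vector $Zs$ takes at most $J^{2\ell}\le J^22^{J/5}$ values. For large $J$, some value is therefore shared by a set $\mathcal S$ with

$$|\mathcal S|\ge\frac{2^J}{(J+1)J^22^{J/5}}\ge2^{J/2}.$$

Model $s\in\mathcal S$ lists the rows $\mathbf e_1,\dots,\mathbf e_K$ and $(s,0)$.

**The prior.** Let $\omega$ be uniform on $\{1,\dots,\ell\}$. Let $z=0$ with probability $1/2$, and otherwise let $z$ be uniform on $\{\pm1\}^J$. Put $\varepsilon^2=200J\lambda$ and

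$$\theta_k=\frac{Z_{\omega k}}{8J^2}+\frac{\varepsilon z_k}J\quad(k\le J),\qquad\theta_K=1-\sum_{k\le J}\theta_k.$$

For small $c$ we have $\varepsilon\le1/12$, so all weights are positive and $\theta_K\ge2/3$.

Let $v\in\{-1,0,1\}^K$ be nonzero. If $v_K\ne0$, then $|v^\top\theta|\ge1/3$. Otherwise, viewing $v$ in $\mathbb R^J$,

$$v^\top Rv=\frac{\|Zv\|_2^2}{64\ell J^4}+\frac{\varepsilon^2\|v\|_2^2}{2J^2}.$$

If the support of $v$ has size at most $J/100$, the first term is at least $1/(64K^5)$. If it is larger, the second term is at least $\lambda$. Hence $\gamma_1\ge\lambda$.

**The divergence.** Take $T$ to be the last row. Since $Zs$ is constant on $\mathcal S$, all models have the same $P_0$. Write $\nu_r=f_r(1-f_r)$, with $\nu_*$ for the last row. Then $\nu_k\ge1/(16J)$ for $k\le J$, while $\nu_K$ and $\nu_*$ are bounded below by a universal constant. We have

$$X=\frac{\varepsilon^2}{J^2}\Big(\sum_{k\le J}\frac{z_kz'_k}{\nu_k}+\frac{(\mathbf1^\top z)(\mathbf1^\top z')}{\nu_K}\Big),\qquad Y=\frac{\varepsilon^2(s^\top z)(s^\top z')}{J^2\nu_*}.$$

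So we may take $b=C\varepsilon^2\le1$. Independence of $z,z'$ and $\mathbb Ezz^\top=\frac12I$ give

$$|\mathbb EXY|\le\frac{C\varepsilon^4}{J^4}\Big(J\sum_ks_k^2+(\mathbf1^\top s)^2\Big)\le\frac{C\varepsilon^4}{J^2},\qquad\mathbb EY^2\le\frac{C\varepsilon^4}{J^2}.$$

Also $b^3\mathbb E|Y|\le C\varepsilon^8/J\le C\varepsilon^4/J^2$, because $\lambda\le c/K^5$. Proposition 4 yields $\chi^2(P_s\|P_0)\le C(N\mu\lambda)^2$. Proposition 3 with $t=|\mathcal S|$ gives $M\ge cK/(N\mu\lambda)^2$. ∎

### E.4 Class III

Alon and Vu (1997) proved that there are invertible $J\times J$ binary matrices whose inverses have an entry of absolute value $J^{(1/2+o(1))J}$. Take such a matrix $Z$ with $J=\lfloor K/2\rfloor$. Rescaling a column of $Z^{-1}$ and relabeling coordinates gives a vector $u$ with

$$u_1=\|u\|_\infty=1,\qquad\kappa:=\|Zu\|_\infty\le K^{-(1/4-o(1))K}.$$

**The rows.** Write $x\in\mathbb R^K$ as $(x^+,x^-,x^0)$, where $x^\pm\in\mathbb R^J$ and the scalar $x^0$ is present only for odd $K$. We describe rows by their linear forms. Two models share the binary rows

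$$x_i^++x_i^-,\qquad x^0,\qquad(Zx^+)_i,\qquad(Zx^-)_j,\qquad(Zx^+)_i+(Zx^-)_j\qquad(i,j\le J).$$

The last row is $x_1^+$ in the first model and $x_1^-$ in the second. There are at most $K^2\le Q/2$ rows.

Both models are closed. The shared rows have rank $K$, so the columns are distinct. If $\sigma x$ is a ranking, every listed form has value $0$ or $1$ at $x$. The binary vectors $Zx^+$ and $Zx^-$ cannot both be nonzero, since some form would then equal $2$. So $x^+=0$ or $x^-=0$. The first two kinds of forms now show that $x$ is binary, and (2) makes it a unit vector.

**The prior.** Let $\pi_\omega$ be uniform on the following $K-1$ points: the midpoint of the two vertices corresponding to $x_1^+$ and $x_1^-$, and all other vertices of the simplex. With $z$ as in E.2, put

$$\theta^\circ_\omega=\tfrac12\big(\pi_\omega+\tfrac1K\mathbf1\big),\qquad\bar u=(u,-u,0),\qquad\theta=\theta^\circ_\omega+\varepsilon z\bar u,\qquad\varepsilon^2=K\lambda.$$

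For small $c$ we have $\varepsilon^2\le1/(18K^3)$, so $\theta$ lies in the simplex.

Given $v\in\mathbb R^K$, let $m=\max_\omega|v^\top\theta^\circ_\omega|$. The point $\mathbf1/K$ is a convex combination of the $\theta^\circ_\omega$, so $|v^\top\pi_\omega|\le3m$ for all $\omega$. Thus $|v_1^++v_1^-|\le6m$, every other coordinate is at most $3m$ in absolute value, and $|v_1^+-v_1^-|\le|v^\top\bar u|+3Km$. It follows that $\|v\|_\infty\le\frac12|v^\top\bar u|+3Km$, and

$$\|v\|_2^2\le K\Big(\frac{(v^\top\bar u)^2}2+18K^2m^2\Big)\le\frac K{\varepsilon^2}\Big(\frac{\varepsilon^2(v^\top\bar u)^2}2+\frac{m^2}K\Big)\le\frac{v^\top Rv}\lambda.$$

So $\lambda_{\min}(R)\ge\lambda$.

**The divergence.** In the second model, represent the same prior as $\theta^\circ_\omega-\varepsilon z\bar u$. The last row then has the same success probability in both models, as a function of $(\omega,z)$. Taking $T$ to be the set of shared rows therefore gives a common $P_0$.

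Every coordinate of $\theta^\circ_\omega$ is at least $1/(2K)$, so $f_r(1-f_r)\ge1/(4K)$ for all nonconstant rows. Every shared form has absolute value at most $2\kappa$ at $\bar u$. Hence

$$|X|\le4K\varepsilon^2,\qquad|Y|\le16K^3\kappa^2\varepsilon^2.$$

For large $K$ we may take $b=8K\varepsilon^2\le1$. Proposition 4 then gives, for $j=1,2$,

$$\chi^2(P_j\|P_0)\le3b(N\mu)^2\max|Y|\le384K^6\kappa^2(N\mu\lambda)^2\le K^{-K/3}(N\mu\lambda)^2.$$

Proposition 3 with $t=2$ completes the proof. ∎

## F Proof of Theorem 1

Algorithm 1 needs only the diagonals of the $\widehat G^{(j)}$ and their columns indexed by $A$. Across all batches, the diagonals cost $O(MN+LW)$, as does each of the at most $K$ columns. Sorting costs $O(W\log W)=O(LW)$.

In Class I, recomputing the inverses whenever $A$ grows costs $O(LK^4)$ in total, and each visited pair then costs $O(LK^2)$. In Class II, each visited pair costs $O(LK^22^K)$.

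In Algorithm 3, forming $\widehat G$ and $\rho$ costs $O(MN^2+Q^4)$. Step 2 tries at most $(2K^{K/2}+1)^{K+1}$ integer vectors per pair. Step 3 checks at most $2^K$ vectors, each in time $O(Q^2K)$. Indeed, a binary vector is a ranking exactly when it orients every pair once and the $Q$ win counts are distinct. ∎

## References

- N. Alon and V. H. Vu (1997). Anti-Hadamard matrices, coin weighing, threshold gates and indecomposable hypergraphs. *J. Combin. Theory Ser. A* 79.
- S. Arora, R. Ge, Y. Halpern, D. Mimno, A. Moitra, D. Sontag, Y. Wu and M. Zhu (2013). A practical algorithm for topic modeling with provable guarantees. *ICML*.
- P. Awasthi, A. Blum, O. Sheffet and A. Vijayaraghavan (2014). Learning mixtures of ranking models. arXiv:1410.8750.
- M. Behr and A. Munk (2017). Minimax estimation in linear models with unknown finite alphabet design. arXiv:1711.04145.
- P. Chen, C. Gao and A. Y. Zhang (2021). Optimal full ranking from pairwise comparisons. arXiv:2101.08421.
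- W. Ding, P. Ishwar and V. Saligrama (2015a). A topic modeling approach to ranking. *AISTATS*. arXiv:1412.3705.
- W. Ding, P. Ishwar and V. Saligrama (2015b). Learning mixed membership Mallows models from pairwise comparisons. arXiv:1504.00757.
- W. Ding, P. Ishwar and V. Saligrama (2015c). Necessary and sufficient conditions and a provably efficient algorithm for separable topic discovery. arXiv:1508.05565.
- V. Farias, S. Jagabathula and D. Shah (2009). A nonparametric approach to modeling choice with limited data. arXiv:0910.0063.
- Yu. Ingster and I. Suslina (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.
- S. Jagabathula and D. Shah (2009). Inferring rankings using constrained sensing. arXiv:0910.0895.
- Z. T. Ke and J. Wang (2024). Entry-wise eigenvector analysis and improved rates for topic modeling on short documents. arXiv:2405.17806.
- A. Liu and A. Moitra (2018). Efficiently learning mixtures of Mallows models. *FOCS*.
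- C. Mao and Y. Wu (2020). Learning mixtures of permutations: groups of pairwise comparisons and combinatorial method of moments. arXiv:2009.06784.
- A. M. Odlyzko (1988). On subspaces spanned by random selections of ±1 vectors. *J. Combin. Theory Ser. A* 47.
- M. Slawski, M. Hein and P. Lutsik (2013). Matrix factorization with binary components. *NIPS*. arXiv:1401.6024.
- A. B. Tsybakov (2009). *Introduction to Nonparametric Estimation*. Springer.
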